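# Solution Sensitivity of a Generalized Variational Inequality in $\mathbb R^n$ for Almost Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x(\mu,\lambda)$ solve $\mu\in F(x)+N_{K(\lambda)}(x)$ in $\mathbb R^n$, where the compact convex set $K(\lambda)$ is Lipschitz in $\lambda\in[0,1]$, and $F$ is the sum of the subdifferential of a finite strongly convex function and a monotone $\sigma$-Lipschitz map. The solution is known to be Hölder continuous in $\lambda$ with exponent $1/2$. We show that for almost every load $\mu$ it belongs to $H^{1/2}$, and its increments are $o(|\lambda'-\lambda|^{1/2})$ at almost every $\lambda$. For a Gaussian load of unit mean square norm, fixed bounds on the data, $n\ge3$ and $0\le\sigma\le1$, the worst expected $H^{1/2}$ energy has the exact order $\sqrt n+\sigma n$. The almost-everywhere conclusions admit no improvement in rate or Sobolev exponent, and they fail in infinite-dimensional Hilbert space.

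## 1. Introduction

A point $x$ minimizes $\varphi-\langle\mu,\cdot\rangle$ over a closed convex set $K\subset\mathbb R^n$, where $\varphi$ is a finite convex function, exactly when $\mu\in\partial\varphi(x)+N_K(x)$. Here $N_K$ is the normal cone. Replacing $\partial\varphi$ by a monotone set-valued map $F$ and letting the set move, one obtains the parametric *generalized variational inequality* (GVI)
$$\mu\in F(x)+N_{K(\lambda)}(x).\tag{1.1}$$
We call $\mu$ the *load*.

Using the projection method of Dafermos [5], Yen [16] proved a local estimate
$$\|x(\mu',\lambda')-x(\mu,\lambda)\|\le k_1\|\mu'-\mu\|+k_2\|\lambda'-\lambda\|^{1/2}\tag{1.2}$$
for strongly monotone Lipschitz operators and pseudo-Lipschitz $K(\cdot)$. Domokos [6] treated reflexive Banach spaces, and Kien [10, Theorem 3.2] obtained (1.2) for GVIs. Related estimates for projections are in [2, 14]. The recent paper [3] contains a version of (1.2) and an example in which Lipschitz continuity fails. Lipschitz estimates need further assumptions on the constraints; see, for instance, [4].

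The examples known to us that attain the exponent $1/2$ are built for one fixed load. Since (1.2) has two parameters, it is natural to ask:

*Can one moving set force the square-root behavior for all loads at once, or at least on a set of pairs $(\mu,\lambda)$ of positive measure?*

Generic loads are known to give nondegeneracy for a fixed convex program [8], and analytic dependence on canonical perturbations for semi-algebraic problems [7]. These results do not cover an arbitrary Lipschitz motion of the constraint set.

We measure a path $x:[0,1]\to\mathbb R^n$ by its $H^{1/2}$ energy
$$[x]^2=\int_0^1\!\!\int_0^1\frac{\|x(\lambda')-x(\lambda)\|^2}{|\lambda'-\lambda|^2}\,d\lambda'\,d\lambda .$$
Each dyadic scale on which (1.2) is attained in mean square, up to a fixed factor, contributes a fixed amount to this integral. Thus (1.2) gives no finite bound for it. Throughout, $E$ denotes integration in $\mu$ against
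$$g(\mu)=(n/2\pi)^{n/2}e^{-n\|\mu\|^2/2},$$
so that $E\|\mu\|^2=1$.

Our main results concern $F=\partial\varphi+f$, where $\varphi$ is strongly convex and $f$ is monotone and $\sigma$-Lipschitz. Under fixed bounds on the data we prove
$$E[x(\mu,\cdot)]^2\le C(\sqrt n+\sigma n),\tag{1.3}$$
and we show that this order is attained for every $n\ge3$ and $\sigma\in[0,1]$. The worst case is therefore $\sqrt n$ for convex programs, but $n$ once a non-gradient term of any fixed size is allowed. Estimate (1.2) does not distinguish these classes. For such operators the question above has a negative answer in $\mathbb R^n$. In Hilbert space the answer is positive, even for metric projections.

For $f=0$, mere finiteness of the energy can be deduced by applying the intermediate derivative theorem [11] to the optimal value function. A general GVI has no value function. Our proof of (1.3) uses an auxiliary one, together with Zygmund's exponential estimate for conjugate functions [17] and a Gaussian change of variables in the manner of Ramer [15]. The lower bound superposes ever faster oscillations, an idea going back to Nash [12], and averages them successively as in reiterated homogenization [1].

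Sec. 2 collects four lemmas. Sec. 3 proves (1.3) and its sharpness. Sec. 4 treats the local setting of [10] and gives two counterexamples for projections. Sec. 5 deals with convex programs that need not be strongly convex.

## 2. Auxiliaries

We write $\overline B(a,s)$ for a closed ball and $h(A,B)$ for the Hausdorff distance.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\epsilon>0$ let
$$P_\epsilon(t)=\frac1{2\pi}\sum_{j\in\mathbb Z}e^{-\epsilon|j|+ijt}=\frac{\sinh\epsilon}{2\pi(\cosh\epsilon-\cos t)}$$
be the Poisson kernel, and put $Q_\epsilon=P_\epsilon/\epsilon$. Then
$$\lim_{\epsilon\to0}Q_\epsilon(t)\ge\frac1{\pi t^2}\qquad(0<|t|\le1).\tag{2.1}$$
For a function $a$ on $\mathbb T$ define
$$D_\epsilon a(\lambda)=\int_{\mathbb T}Q_\epsilon(\lambda-\lambda')\,(a(\lambda)-a(\lambda'))\,d\lambda'.$$

The first two lemmas are classical; see [17, Ch. VII] and [13, Sec. 1.3].

**Lemma 2.1.** *If $a:\mathbb T\to\mathbb R$ is $L$-Lipschitz, $L>0$, then*
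$$\int_{\mathbb T}|D_\epsilon a|^2\le2\pi L^2,\qquad\int_{\mathbb T}\exp(D_\epsilon a/L)\le4\pi .$$

*Proof.* We may take $L=1$. The Fourier multiplier of $D_\epsilon$ is $(1-e^{-\epsilon|j|})/\epsilon\le|j|$, which gives the first inequality.

Let $b$ be the conjugate function of $a'$. Then $D_\epsilon a=\epsilon^{-1}\int_0^\epsilon P_s*b\,ds$. The function $P_s*b-iP_s*a'$ is holomorphic in $e^{-s+i\lambda}$ and vanishes at the center of the disc. The mean value property for its exponential gives
$$\int_{\mathbb T}e^{P_s*b}\cos(P_s*a')=2\pi.$$
Since $\cos(P_s*a')\ge\cos1>1/2$, Jensen's inequality in $s$ finishes the proof. ∎

**Lemma 2.2.** *For a Lipschitz map $Y:\mathbb R^n\to\mathbb R^n$, put $\theta_Y=n\langle\mu,Y\rangle-\operatorname{div}Y$. Then, for every Lipschitz function $u$,*
$$E\langle Y,\nabla u\rangle=E(u\,\theta_Y),\qquad E\theta_Y^2=nE\|Y\|^2+E\operatorname{tr}\big((DY)^2\big).$$

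*Proof.* The first identity is integration by parts. For a mollified $Y$, apply it twice, using $u=\theta_Y$ and $\partial_i\theta_Y=nY_i+\theta_{\partial_iY}$. Then pass to the limit by dominated convergence. ∎

The next lemma allows us to cut a moving set with a ball.

**Lemma 2.3.** *Let a convex set $A$ meet $\overline B(0,s/2)$, and let $x\in\overline B(0,s)$ be within distance $d$ of a point of $A$. Then $x$ is within distance $4d$ of $A\cap\overline B(0,s)$.*

*Proof.* Take $y,z\in A$ with $\|y-x\|\le d$ and $\|z\|\le s/2$, and put $t=d/(d+s/2)$. The point $(1-t)y+tz$ has norm at most $(1-t)(s+d)+ts/2=s$. Its distance from $x$ is at most $d+3st/2\le4d$. ∎

Our lower bounds rest on the following estimate for epigraphs.

**Lemma 2.4.** *Let $H$ be a Hilbert space, let $F:H\times\mathbb R\to H\times\mathbb R$ be $2$-Lipschitz, and let $\phi_1,\phi_2:H\to\mathbb R$ be convex with $2$-Lipschitz gradients. Let $x_i=(y_i,t_i)$ solve $\mu\in F(x)+N_{\operatorname{epi}\phi_i}(x)$, so that*
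$$\mu-F(x_i)=\rho_i(\nabla\phi_i(y_i),-1),\qquad\rho_i\ge0 .$$
*If $1\le\rho_1\le M$ and $\|\nabla\phi_i(y_1)\|\le M$ for $i=1,2$, then*
$$\|\nabla\phi_1(y_1)-\nabla\phi_2(y_1)\|\le(6+4M)\|x_1-x_2\|.$$

*Proof.* We may assume that $d=\|x_1-x_2\|\le1$. The vector $\rho_1(\nabla\phi_1(y_1)-\nabla\phi_2(y_1))$ equals
$$[\rho_1\nabla\phi_1(y_1)-\rho_2\nabla\phi_2(y_2)]+\rho_2[\nabla\phi_2(y_2)-\nabla\phi_2(y_1)]+(\rho_2-\rho_1)\nabla\phi_2(y_1).$$
Since $\|F(x_1)-F(x_2)\|\le2d$, these terms have norms at most $2d$, $2(M+2)d$ and $2Md$. ∎

## 3. The Expected Energy of the Solution to a Parametric GVI

**Theorem 3.1.** *Let $R,k,\gamma,l>0$, and assume the following.*

$(a_1)$ *The sets $K(\lambda)\subset\overline B(0,R)\subset\mathbb R^n$, $\lambda\in[0,1]$, are nonempty, closed and convex, and $h(K(\lambda),K(\lambda'))\le k|\lambda-\lambda'|$.*

$(a_2)$ *$F=\partial\varphi+f$, where $\varphi:\mathbb R^n\to\mathbb R$ is $\gamma$-Lipschitz on $\overline B(0,R)$ and $\varphi-\frac12\|\cdot\|^2$ is convex.*

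$(a_3)$ *The map $f:\overline B(0,R)\to\mathbb R^n$ is monotone and $\sigma$-Lipschitz, with $\sigma\le l$ and $f(0)=0$.*

*Then (1.1) has a unique solution $x(\mu,\lambda)$ for all $\mu\in\mathbb R^n$ and $\lambda\in[0,1]$, and*
$$E[x(\mu,\cdot)]^2\le C(\sqrt n+\sigma n),$$
*where $C$ depends only on $R,k,\gamma,l$. In particular, $x(\mu,\cdot)\in H^{1/2}$ for Lebesgue almost every $\mu$.*

*Remark 1.* No smoothness of $\varphi$ or of the sets is required, and the sets may have empty interior. The condition $f(0)=0$ is a normalization, since a constant can be moved into $\partial\varphi$.

For a single load nothing beyond (1.2) can be said.

*Example 1.* Let $w$ be any path in the unit sphere with $\|w(\lambda)-w(s)\|^2\le|\lambda-s|$. Put
$$K(\lambda)=\operatorname{conv}\{(1+|\lambda-s|)\,w(s):s\in[0,1]\}.$$
Then $(a_1)$ holds with $R=2$ and $k=1$. For $d=|\lambda-s|$ we have
$$\langle w(\lambda),(1+d)w(s)\rangle\ge(1+d)(1-d/2)\ge1.$$
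Hence $x(0,\lambda)=w(\lambda)$ when $F$ is the identity. If $w$ moves on a circle and its angle is a small multiple of the Weierstrass function $\sum_{j\ge1}2^{-j}\cos(2\pi4^j\lambda)$, Parseval's identity gives $[x(0,\cdot)]=\infty$.

*Proof of Theorem 3.1.* Below, $C$ denotes constants depending only on $R,k,\gamma,l$.

The map $J=(\partial\varphi+N_{K(\lambda)})^{-1}$ is everywhere defined and continuous. Brouwer's theorem, applied to $x\mapsto J(\mu-f(x))$ on $K(\lambda)$, gives a solution. By strong monotonicity it is unique and $1$-Lipschitz in $\mu$. We extend the problem to $\lambda\in\mathbb T$ by using the set $K(\min\{|\lambda|,1\})$ for $|\lambda|\le\pi$.

*Step 1. An auxiliary value function.* Put
$$\delta=2(\sigma+\sigma^2)+n^{-1/2},\qquad u(z,\lambda)=\max_{x\in K(\lambda)}\Big\{\langle z,x\rangle-\varphi(x)-\frac\delta2\|x\|^2\Big\}.$$
By $(a_1)$ and $(a_2)$, the function $u(z,\cdot)$ is Lipschitz with constant
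$$L(z)=k(\|z\|+\gamma+\delta R).$$
The function $u(\cdot,\lambda)$ is the conjugate of a $(1+\delta)$-strongly convex function. Its gradient is therefore the maximizer, and is $(1+\delta)^{-1}$-Lipschitz.

For $x=x(\mu,\lambda)$ define
$$Y(\mu,\lambda)=\delta x-f(x),\qquad Z(\mu,\lambda)=\mu+Y(\mu,\lambda).$$
By (1.1), $Z\in\partial\varphi(x)+\delta x+N_{K(\lambda)}(x)$. This means that
$$x=\nabla_zu(Z,\lambda).\tag{3.1}$$

Let $x',Z'$ correspond to $(\mu,\lambda')$. Put $a=x'-x$ and $b=f(x')-f(x)$, so that $Z'-Z=\delta a-b$. By (3.1),
$$u(Z',\lambda)\le u(Z,\lambda)+\langle x,Z'-Z\rangle+\frac{\|Z'-Z\|^2}{2(1+\delta)}.$$
Add the same inequality with the two parameters interchanged. Since $\langle a,b\rangle\ge0$ and $\|b\|\le\sigma\|a\|$, we obtain
$$\begin{aligned}
&[u(Z,\lambda)-u(Z,\lambda')]+[u(Z',\lambda')-u(Z',\lambda)]\\
&\qquad\ge\frac{\langle\delta a-b,\,a+b\rangle}{1+\delta}
\ge\frac{\delta-\sigma-\sigma^2}{1+\delta}\|a\|^2\ge\frac{\delta}{2(1+\delta)}\|x'-x\|^2 .
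\end{aligned}\tag{3.2}$$
The left side is at most $(L(Z)+L(Z'))|\lambda-\lambda'|$. This recovers the Hölder estimate for bounded loads and shows that $x$ is jointly continuous.

Multiply (3.2) by $Q_\epsilon(\lambda-\lambda')$ and integrate. By symmetry,
$$\delta\iint_{\mathbb T^2}Q_\epsilon(\lambda-\lambda')\|x'-x\|^2\,d\lambda'd\lambda\le C\int_{\mathbb T}(D_\epsilon u)(Z(\mu,\lambda),\lambda)\,d\lambda,\tag{3.3}$$
where $D_\epsilon$ acts on $u(z,\cdot)$ with $z$ fixed.

*Step 2. The distribution of $Z$.* Fix $\lambda$. Since $\sigma\le\delta$, the map $Y$ is $2\delta$-Lipschitz in $\mu$, and $\|Y\|\le2\delta R$. By (3.1),
$$\mu=Z-\delta\nabla_zu(Z,\lambda)+f(\nabla_zu(Z,\lambda)).$$
Thus $\mu\mapsto Z$ is injective, with a $3$-Lipschitz inverse. At every point of differentiability, each complex eigenvalue $\zeta$ of $DY$ therefore satisfies $|\zeta|\le2\delta$ and $|1+\zeta|\ge1/3$. For such $\zeta$ we have $\log|1+\zeta|\ge\operatorname{Re}\zeta-C|\zeta|^2$. Summing over the eigenvalues gives
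$$\log|\det DZ|\ge\operatorname{div}Y-Cn\delta^2.$$
Consequently, for almost every $\mu$,
$$\ell:=\log\frac{g(\mu)}{g(Z)|\det DZ|}=n\langle\mu,Y\rangle+\frac n2\|Y\|^2-\log|\det DZ|\le\theta_Y+Cn\delta^2 .$$

Lemma 2.2 gives $E\theta_Y^2\le Cn\delta^2$. Also $EL(Z)^2\le C$ and $n\delta^2\ge1$. By the Cauchy–Schwarz inequality,
$$E\big(L(Z)\,\ell^+\big)\le Cn\delta^2.\tag{3.4}$$
Moreover, the change of variables formula for injective Lipschitz maps gives
$$E\big(\Xi(Z)e^{-\ell}\big)\le\int_{\mathbb R^n}\Xi(z)g(z)\,dz\tag{3.5}$$
for every Borel function $\Xi\ge0$.

*Step 3. Conclusion.* Put $T(z,\lambda)=D_\epsilon u(z,\lambda)/L(z)$. The inequality $T\le\ell^++e^{T-\ell}$, together with (3.4) and (3.5), yields
$$E\,(D_\epsilon u)(Z,\lambda)\le Cn\delta^2+\int_{\mathbb R^n}L(z)e^{T(z,\lambda)}g(z)\,dz .$$
Integrate over $\lambda$ and apply Lemma 2.1 for each fixed $z$. The result is at most
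$$2\pi Cn\delta^2+4\pi\int L(z)g(z)\,dz\le C'n\delta^2.$$
Now (3.3), (2.1) and Fatou's lemma give
$$E[x(\mu,\cdot)]^2\le Cn\delta\le C'(\sqrt n+\sigma n).\qquad∎$$

Both terms of the estimate are needed.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. For all $n\ge3$ and $\sigma\in[0,1]$, there are data satisfying $(a_1)$–$(a_3)$, with $R=11$, $k=8$, $\gamma=13$, $l=1$, $\varphi(x)=\frac12\|x+2e_n\|^2$ and $f$ smooth, such that*
$$E[x(\mu,\cdot)]^2\ge c_0(\sqrt n+\sigma n).$$

*Remark 2.* The boundary of $K(\lambda)$ will carry about $n/2$ waves on widely separated scales. A wave contributing velocity of order $c$ also contributes energy of order $c$, and the sum of the velocities must remain bounded. For $\sigma=0$ the partial sums form a martingale, which permits $c\approx n^{-1/2}$. The non-gradient term creates a restoring drift, which permits $c\approx\sigma$.

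*Proof of Theorem 3.2.* Put
$$N=\lfloor(n-1)/2\rfloor,\qquad c=\max\{N^{-1/2},2^{-12}\sigma\}\le1,\qquad\beta=1+\sigma/2.$$
Since $N\ge n/4$, it suffices to bound the expected energy below by an absolute multiple of $cN$.

*Step 1. A bounded random walk.* Let
$$\Psi(\xi,\eta,b)=\tfrac18\big(\cos\xi+b\cos(\xi+\eta)\big).$$
For angles $(\xi_j,\eta_j,s_j)_{j\le N}\in\mathbb T^{3N}$, define $S_0=0$ and
$$v_j=c(1-S_{j-1}^2),\qquad b_j=-S_{j-1}\cos s_j,\qquad S_j=S_{j-1}+v_j\cos s_j\,\Psi_\xi(\xi_j,\eta_j,b_j).$$
By induction,
$$|S_j-S_{j-1}|\le\tfrac c4(1-S_{j-1}^2),\qquad|S_j|<1.\tag{3.6}$$
Let $H_j$ be the Hessian of $\Psi$ in $(\xi,\eta)$ at $(\xi_j,\eta_j,b_j)$. Its operator norm is at most $3/8$.

Fix $\rho\in[1,4]$ and put
$$p=\frac\rho{\beta+\rho},\qquad q=\frac\sigma{2(\beta+\rho)}.$$
Then $p\le1$, $q\le1/4$ and $pq\ge\sigma/16$. Writing $\zeta_j=\xi_j+\eta_j$, define
$$\begin{aligned}
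\Delta_j&=\det\Big(I+pH_j+q\sin\eta_j\begin{pmatrix}0&1\\0&0\end{pmatrix}\Big)\\
&=1-\frac p8(\cos\xi_j+2b_j\cos\zeta_j)+\frac{p^2b_j}{64}\cos\xi_j\cos\zeta_j+\frac{pqb_j}8\sin\eta_j\cos\zeta_j .
\end{aligned}$$
We have $\Delta_j\ge1/2$, and the mean of $\Delta_j$ over $(\xi_j,\eta_j)$ is $1$. Thus $\prod_j\Delta_j$ is a probability density with respect to the normalized measure on $\mathbb T^{3N}$. The conditional density of the $j$-th triple, given the earlier ones, is $\Delta_j$. Denote the corresponding expectation by $\mathbf E_\rho$.

Under $(\xi_j,\eta_j)\mapsto-(\xi_j,\eta_j)$, the function $\Psi_\xi=-\frac18(\sin\xi_j+b_j\sin\zeta_j)$ is odd, and all terms of $\Delta_j$ but the last are even. The means of $\sin\xi_j\sin\eta_j\cos\zeta_j$ and $\sin\zeta_j\sin\eta_j\cos\zeta_j$ are $-1/4$ and $0$. Hence the mean of $\Psi_\xi\Delta_j$ over $(\xi_j,\eta_j)$ is $pqb_j/256$. Averaging also in $s_j$, we get
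$$\mathbf E_\rho(S_j-S_{j-1}\mid\text{earlier triples})=-\frac{pq}{512}\,v_jS_{j-1}.\tag{3.7}$$

Let $\Phi(S)=-\log(1-S^2)$. Then
$$\Phi\ge S^2,\qquad\Phi'=\frac{2S}{1-S^2},\qquad\Phi''\le\frac4{(1-S^2)^2}.$$
Between $S_{j-1}$ and $S_j$, (3.6) gives $1-S^2\ge\frac12(1-S_{j-1}^2)$. Taylor's formula, (3.6) and (3.7) now give
$$\mathbf E_\rho\Phi(S_j)\le\mathbf E_\rho\Phi(S_{j-1})-2^{-12}c\sigma\,\mathbf E_\rho S_{j-1}^2+c^2/2 .$$
If $c=N^{-1/2}$, it follows that $\mathbf E_\rho S_j^2\le1/2$ for every $j\le N$. If $c=2^{-12}\sigma$, we sum the inequalities and use $\Phi\ge0$. In both cases $\sum_j\mathbf E_\rho S_{j-1}^2\le N/2$. By Jensen's inequality,
$$\sum_{j=1}^N\mathbf E_\rho(1-S_{j-1}^2)^2\ge N/4.\tag{3.8}$$

Finally, define
$$\mathcal D_j=\int_{1/c}^{2/c}\big|\Psi_\xi(\xi_j+\tau v_j\cos s_j,\eta_j,b_j)-\Psi_\xi(\xi_j,\eta_j,b_j)\big|^2\,\frac{d\tau}{\tau^2}.$$
The shift $a=\tau v_j\cos s_j$ satisfies $|a|\le2$. The unweighted mean of the squared difference over $(\xi_j,\eta_j)$ is
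$$\frac{1+b_j^2}{64}(1-\cos a)\ge\frac{a^2}{192}.$$
Since $\Delta_j\ge1/2$, we obtain $\mathbf E_\rho\mathcal D_j\ge\mathbf E_\rho v_j^2/(768c)$. By (3.8),
$$\mathbf E_\rho\sum_j\mathcal D_j\ge\frac{cN}{3072}\qquad(1\le\rho\le4).\tag{3.9}$$

*Step 2. The data.* Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. For $r_1,\dots,r_N>0$, substitute recursively
$$s_j=\lambda r_j^{-3/2},\qquad\eta_j=y_{2j}/r_j,\qquad\xi_j=y_{2j-1}/r_j+r_j^{-1/2}v_j\sin s_j.\tag{3.10}$$
Then $S_{j-1}$ and $v_j$ become smooth functions of $y_1,\dots,y_{2j-2},\lambda$ with bounded derivatives. They do not depend on $r_j,\dots,r_N$. Put
$$\psi_j=r_j^2\,\Psi(\xi_j,\eta_j,b_j),\qquad\phi(y,\lambda)=\tfrac12\|y\|^2+\sum_j\psi_j .$$

With $n$ and $\sigma$ fixed, we let first $r_N\to0$, then $r_{N-1}\to0$, and so on. The symbol $o(1)$ and the phrase "for small $r$" refer to this iterated limit, uniformly in the remaining variables. Constants in $O_j$ may depend on $n,\sigma,r_1,\dots,r_{j-1}$.

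Differentiating, with $\nabla=\nabla_y$, gives
$$\begin{aligned}
\partial_\lambda\psi_j&=S_j-S_{j-1}+O_j(r_j^{1/2}),\\
\nabla\psi_j&=r_j(\Psi_\xi e_{2j-1}+\Psi_\eta e_{2j})+O_j(r_j^{3/2}),\\
\nabla^2\psi_j&=H_j+O_j(r_j^{1/2}),
\end{aligned}\tag{3.11}$$
where $H_j$ is placed in the coordinates $2j-1,2j$. For small $r$, (3.6) and (3.11) imply
$$\tfrac12I\le\nabla^2\phi\le\tfrac32I,\qquad|\partial_\lambda\phi|\le2,\qquad\phi(0,\lambda)\le1.$$
By Lemma 2.3, the sets
$$K(\lambda)=\operatorname{epi}\phi(\cdot,\lambda)\cap\overline B(0,11)$$
satisfy $(a_1)$ with $k=8$. They all contain $e_n$.

Define
$$G(y)=\sum_jr_j\big(1-\cos(y_{2j}/r_j)\big)e_{2j-1},\qquad f(x)=\frac\sigma2\big(x+(G(y),0)\big).$$
Since $\|DG\|\le1$, condition $(a_3)$ holds. The operator $F(x)=x+2e_n+f(x)$ is $2$-Lipschitz. If $\|\mu\|\le6$, strong monotonicity gives
$$\|x(\mu,\lambda)-e_n\|\le\|\mu-F(e_n)\|\le9.5.$$
For these loads the ball constraint is inactive, and $x(\mu,\lambda)$ is the unique solution over the whole epigraph.

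*Step 3. Parametrizing the loads.* On $\Omega=\{\|y\|\le1\}\times[1,4]$, put
$$\Theta_\lambda(y,\rho)=F(y,\phi(y,\lambda))+\rho(\nabla\phi(y,\lambda),-1).$$
Then $\Theta_\lambda=\Theta+o(1)$, where
$$\Theta(y,\rho)=\Big((\beta+\rho)y,\ \frac\beta2\|y\|^2+2-\rho\Big),\qquad\|\Theta\|^2\le5.5^2+2^2<36 .$$
For small $r$, the load $\mu=\Theta_\lambda(y,\rho)$ therefore has solution $x(\mu,\lambda)=(y,\phi(y,\lambda))$ and multiplier $\rho$. In particular, $\Theta_\lambda$ is injective.

The matrix $A=\beta I+\frac\sigma2DG+\rho\nabla^2\phi$ has positive definite symmetric part. By the Schur complement formula and (3.11),
$$|\det D\Theta_\lambda|=\det A\,\big(1+\beta\langle\nabla\phi,A^{-1}\nabla\phi\rangle\big)\ge(\beta+\rho)^{n-1}\prod_j\Delta_j+o(1).\tag{3.12}$$

For $\mu=\Theta_\lambda(y,\rho)$, Lemma 2.4 with $M=4$ gives
$$\|\nabla\phi(y,\lambda')-\nabla\phi(y,\lambda)\|\le22\,\|x(\mu,\lambda')-x(\mu,\lambda)\|.$$
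The functions $\psi_i$ with $i<j$ do not depend on $y_{2j-1}$. For $i>j$ we have $\nabla\psi_i/r_j=o(1)$. Hence
$$\partial\phi/\partial y_{2j-1}=y_{2j-1}+r_j\big(\Psi_\xi(\xi_j,\eta_j,b_j)+o(1)\big).$$
Replacing $\lambda$ by $\lambda+r_j^2\tau$, where $1/c\le\tau\le2/c$, changes $\xi_j$ by $\tau v_j\cos s_j+o(1)$ and $b_j$ by $o(1)$. For $0\le\lambda\le1/2$ and small $r$, the intervals $\lambda+r_j^2[1/c,2/c]$ are disjoint subsets of $[0,1]$. Thus
$$\int_0^1\frac{\|x(\mu,\lambda')-x(\mu,\lambda)\|^2}{|\lambda'-\lambda|^2}\,d\lambda'\ge22^{-2}\sum_j\mathcal D_j+o(1).$$
Changing variables with (3.12), we conclude that
$$E[x(\mu,\cdot)]^2\ge22^{-2}\int_0^{1/2}\!\!\int_\Omega g(\Theta)(\beta+\rho)^{n-1}\Big(\prod_j\Delta_j\Big)\sum_j\mathcal D_j\;dy\,d\rho\,d\lambda+o(1).\tag{3.13}$$

*Step 4. Averaging.* The integrand in (3.13) is a fixed continuous function on $\Omega\times\mathbb T^{3N}$, evaluated at the angles (3.10). Approximate it uniformly by trigonometric polynomials in $(\xi_N,\eta_N,s_N)$ with continuous coefficients. After substitution, these coefficients do not depend on $r_N$.

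The integral of each nonconstant term tends to zero as $r_N\to0$, by the Riemann–Lebesgue lemma and dominated convergence. Indeed, if the term involves $\xi_N$ or $\eta_N$, integrate first in $(y_{2N-1},y_{2N})$, on which $v_N\sin s_N$ does not depend. Otherwise integrate first in $\lambda$. The limit thus replaces the integrand by its mean over the last triple.

Repeating this for $j=N-1,\dots,1$, we find that the integral in (3.13) tends to
$$\frac12\int_\Omega g(\Theta)(\beta+\rho)^{n-1}\,\mathbf E_\rho\sum_j\mathcal D_j\;dy\,d\rho.\tag{3.14}$$

We have $|\det D\Theta|\le2(\beta+\rho)^{n-1}$. Also, $\Theta(\Omega)$ contains every $(w,\nu)$ with $\|w\|\le2$ and $|\nu|\le1$. To see this, note that
$$\frac{\beta\|w\|^2}{2(\beta+\rho)^2}+2-\rho$$
is at least $1$ at $\rho=1$ and less than $-1$ at $\rho=4$, and take $y=w/(\beta+\rho)$. By Chebyshev's inequality, this set of loads has Gaussian measure at least $1-\frac14-\frac1n\ge\frac5{12}$.

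By (3.9), the quantity (3.14) is therefore at least $\frac5{48}\cdot\frac{cN}{3072}$. Choosing $r$ small completes the proof. ∎

## 4. Special Cases

We first specialize Theorem 3.1 to the local setting of [10, 16], allowing several parameters. Let $\Lambda\subset\mathbb R^m$ be open, let $K:\Lambda\to2^{\mathbb R^n}$ have closed convex values, and let $x_0$ solve (1.1) at $(\mu_0,\lambda_0)$.

**Theorem 4.1.** *Assume that $x_0$ has a neighborhood $U$ with the following properties.*

$(b_1)$ *On $U$ we have $F=\partial\psi+f_0$, where $\psi:\mathbb R^n\to\mathbb R$ is convex, and $f_0$ is Lipschitz and strongly monotone on $U$.*

$(b_2)$ *For some $k>0$ and all $\lambda,\lambda'$ near $\lambda_0$,*
$$K(\lambda')\cap U\subset K(\lambda)+\overline B(0,k\|\lambda'-\lambda\|).$$

*Then there are balls $W$ and $V$, centered at $\mu_0$ and $\lambda_0$, such that (1.1) has a unique solution $x(\mu,\lambda)\in U$ for $(\mu,\lambda)\in W\times V$, and*
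$$\int_W\int_V\int_V\frac{\|x(\mu,\lambda')-x(\mu,\lambda)\|^2}{\|\lambda'-\lambda\|^{m+1}}\,d\lambda'\,d\lambda\,d\mu<\infty.\tag{4.1}$$
*Moreover, for almost every $(\mu,\lambda)\in W\times V$,*
$$\|x(\mu,\lambda')-x(\mu,\lambda)\|=o(\|\lambda'-\lambda\|^{1/2})\qquad\text{as }\lambda'\to\lambda.\tag{4.2}$$

*Proof.* Translate $x$ and $\mu$, and divide (1.1) by the modulus of strong monotonicity. We may then assume that $x_0=0$, $f_0(0)=0$, and $f=f_0-I$ is monotone. Put $\varphi=\psi+\frac12\|\cdot\|^2$ and choose $\overline B(0,R)\subset U$.

For $\lambda$ in a small closed ball $V$, the set $K(\lambda)$ meets $\overline B(0,R/2)$. By Lemma 2.3, the map $K(\cdot)\cap\overline B(0,R)$ is $4k$-Lipschitz on $V$. Theorem 3.1 applies to the truncated problem on every segment in $V$, with uniform constants.

The solution of the truncated problem is Lipschitz in $\mu$. By (3.2), it is $1/2$-Hölder in $\lambda$ with a constant $k_2$ valid for all $\mu$ in a fixed ball $W$. After shrinking $W$ and $V$, this solution lies in the open ball of radius $R$ and hence solves (1.1). Uniqueness in $U$ follows from $(b_1)$.

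Write $\lambda'=\lambda+te$ in polar coordinates and decompose $\lambda$ along $e$ and $e^\perp$. The inner double integral in (4.1) becomes
$$\frac12\int_{S^{m-1}}\int_{e^\perp}\big[x(\mu,\cdot)|_{V\cap(a+\mathbb Re)}\big]^2\,da\,de .$$
The energy is invariant under affine changes of parameter, and $g$ is bounded below on $W$. Theorem 3.1 therefore gives (4.1).

Now fix $(\mu,\lambda)$, with $\lambda$ interior to $V$, at which the integral in $\lambda'$ is finite. Suppose that
$$\|x(\mu,\lambda_i)-x(\mu,\lambda)\|\ge\varepsilon d_i^{1/2},\qquad d_i=\|\lambda_i-\lambda\|\to0,$$
with $\varepsilon>0$ and $d_i>0$. Choose $\kappa\in(0,1/2)$ with $k_2\kappa^{1/2}\le\varepsilon/2$. On $\overline B(\lambda_i,\kappa d_i)$, the integrand is at least $\varepsilon^2d_i/(4(2d_i)^{m+1})$. Its integrals over these shrinking balls are bounded away from zero, which contradicts integrability. This proves (4.2). ∎

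*Remark 3.* For problems (1.1) with $x\in\mathbb R^n$ and $\lambda\in\Lambda$, Theorem 4.1 applies under the hypotheses of [10, Theorem 3.2]. There $F$ is locally strongly monotone and $l$-Lipschitz in the Hausdorff distance. Such a map is locally single-valued, a special case of a result of Kenderov [9]. Indeed, if $a,b\in F(x)$, then for small $t>0$ there is $b_t\in F(x+t(a-b))$ with $b_t\to b$. Monotonicity gives $0\le\langle b_t-a,a-b\rangle\to-\|a-b\|^2$. So $(b_1)$ holds with $\psi=0$.

In the rest of this section $F$ is the identity, so $x(\mu,\lambda)$ is the projection of $\mu$ onto $K(\lambda)$. We show first that (4.2) carries no rate and that $H^{1/2}$ has the best possible exponent.

**Theorem 4.2.** *Let $\varepsilon(t)>0$ tend to $0$ as $t\downarrow0$. There are closed convex sets $K(\lambda)\subset\mathbb R^2$, $\lambda\in\mathbb R$, with $h(K(\lambda),K(\lambda'))\le|\lambda-\lambda'|$, such that for every $\mu$ with $\mu_2\le-1$ and every $\lambda$,*
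$$\limsup_{t\downarrow0}\frac{\|x(\mu,\lambda+t)-x(\mu,\lambda)\|}{\varepsilon(t)\sqrt t}=\infty .$$
*For these loads, $x(\mu,\cdot)$ does not belong to $H^s$ on any interval when $s>1/2$.*

*Proof.* Put $r_0=1$. Choose $r_j>0$ so that $4\pi r_j\le2^{-j-3}r_{j-1}$ and $\varepsilon\le4^{-j}$ on $(0,4\pi r_j^2]$. Let $K(\lambda)$ be the epigraph of
$$\phi(y,\lambda)=1+\frac{y^2}2+\sum_{j\ge1}2^{-j}r_j^2\cos\Big(\frac y{r_j}+\frac\lambda{r_j^2}\Big).$$
Then $\phi\ge0$, $0\le\phi_{yy}\le2$ and $|\phi_\lambda|\le1$.

Fix $y$ and $\lambda$, and consider $\phi_y(y,\lambda+t)-\phi_y(y,\lambda)$ for $t\in[2\pi r_j^2,4\pi r_j^2]$. On at least one third of this interval, the $j$-th term has modulus at least $2^{-j-1}r_j$. The other terms contribute at most
$$4\pi r_j^2/r_{j-1}+2r_{j+1}\le2^{-j-2}r_j.$$
For $\mu_2\le-1$, the multiplier in Lemma 2.4 is at least $1$. Hence, on the same third of the interval,
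$$\|x(\mu,\lambda+t)-x(\mu,\lambda)\|\ge c(\mu,\lambda)\,2^{-j}r_j,\qquad c(\mu,\lambda)>0.$$
This proves the first assertion.

For $1/2<s<1$ and any $t_0>0$, the integral
$$\int_0^{t_0}\|x(\mu,\lambda+t)-x(\mu,\lambda)\|^2\,t^{-1-2s}\,dt$$
is at least a positive multiple of $4^{-j}r_j^{2-4s}$ for all large $j$. This tends to infinity because $r_j\le2^{-j^2/2}$. The second assertion follows. ∎

In infinite dimensions, one moving set can force the square-root behavior for a whole half-space of loads.

**Theorem 4.3.** *In $L^2(0,1)\times\mathbb R$ there are closed convex sets $K(\lambda)$, $\lambda\in[0,1]$, with $h(K(\lambda),K(\lambda'))\le|\lambda-\lambda'|$, such that for every load $\mu=(w,\nu)$ with $\nu\le0$,*
$$\liminf_{\lambda'\to\lambda}\frac{\|x(\mu,\lambda')-x(\mu,\lambda)\|}{|\lambda'-\lambda|^{1/2}}>0\quad\text{for almost every }\lambda .$$
*In particular, $[x(\mu,\cdot)]=\infty$ for all these loads.*

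*Proof.* Let $\chi(t)=\sqrt{1+t^2}$, and let $K(\lambda)$ be the epigraph of
$$\phi(y,\lambda)=\int_0^1\chi\big(y(s)-\mathbf 1_{[0,\lambda]}(s)\big)\,ds .$$
This function is at least $1$, convex in $y$, and $1$-Lipschitz in $\lambda$. Its gradient $\chi'(y-\mathbf 1_{[0,\lambda]})$ is $1$-Lipschitz in $y$ and pointwise bounded by $1$.

Write $x(\mu,\lambda)=(y,t)$. Since $(0,2)\in K(\lambda)$, the multiplier $\rho=t-\nu$ satisfies
$$1\le\rho\le M:=\|\mu-(0,2)\|.$$
From $w-y=\rho\nabla\phi(y,\lambda)$ we get $|y(s)|\le|w(s)|+M$. Therefore
$$\chi'(y(s))-\chi'(y(s)-1)\ge a(s):=\chi''(|w(s)|+M+1)>0,$$
and $a$ does not depend on $\lambda$. Lemma 2.4 gives
$$(6+4M)^2\|x(\mu,\lambda')-x(\mu,\lambda)\|^2\ge\Big|\int_\lambda^{\lambda'}a(s)^2\,ds\Big| .$$
Lebesgue's differentiation theorem completes the proof. ∎

## 5. Applications

Consider the parametric convex program
$$\varphi(x)-\langle\mu,x\rangle\longrightarrow\min,\qquad x\in K(\lambda).\tag{5.1}$$
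For strongly convex $\varphi$, Theorems 3.1 and 3.2 with $\sigma=0$ give the order $\sqrt n$. We now extend the upper bound to the uniformly monotone subdifferentials considered in [10].

**Definition 5.1.** Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing, with $\omega(t)>0$ for $t>0$. We call $\partial\varphi$ *$\omega$-uniformly monotone* if
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge\omega(\|x_1-x_2\|)\,\|x_1-x_2\|\qquad\text{whenever }x_i^*\in\partial\varphi(x_i).$$

**Theorem 5.1.** *Assume $(a_1)$. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $\gamma$-Lipschitz on $\overline B(0,R+1)$, with $\partial\varphi$ $\omega$-uniformly monotone. Let $x(\mu,\lambda)$ be the unique solution of (5.1), and put $d=\|x(\mu,\lambda')-x(\mu,\lambda)\|$. Then*
$$E\int_0^1\!\!\int_0^1\frac{\omega(d)\,d}{|\lambda'-\lambda|^2}\;d\lambda'\,d\lambda\le4\pi^2k(1+\gamma)^2\sqrt n .$$

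*Proof.* Extend $K$ to $\mathbb T$ as before. Suppose first that $\varphi$ is smooth with uniformly positive definite Hessian. In this case we use the Lipschitz bound only on $\overline B(0,R)$. Put
$$u(\mu,\lambda)=\max_{x\in K(\lambda)}\{\langle\mu,x\rangle-\varphi(x)\},\qquad Y(\mu,\lambda)=\nabla\varphi(x(\mu,\lambda)).$$
Then $x=\nabla_\mu u$ is Lipschitz in $\mu$, and $u(\mu,\cdot)$ is $k(\gamma+\|\mu\|)$-Lipschitz.

For almost every $\mu$, the matrix $M=D_\mu x$ is symmetric, and $D_\mu Y=HM$ with $H=\nabla^2\varphi(x)$. Since $\mu-Y\in N_{K(\lambda)}(x)$, monotonicity of the normal cone gives $M\ge MHM$. Thus $A=H^{1/2}MH^{1/2}$ satisfies $A\ge A^2$, and its eigenvalues lie in $[0,1]$. Hence $\operatorname{tr}((D_\mu Y)^2)=\operatorname{tr}A^2\le n$, and Lemma 2.2 gives
$$E\theta_Y^2\le n(1+\gamma^2).$$

Let primes denote values at $\lambda'$. By Lemma 2.2 again,
$$E\big(\omega(d)\,d\big)\le E\langle Y-Y',x-x'\rangle=E\big((\theta_Y-\theta_{Y'})(u-u')\big).$$
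Multiply by $Q_\epsilon(\lambda-\lambda')$ and integrate over $\mathbb T^2$. By symmetry, the Cauchy–Schwarz inequality and Lemma 2.1, the right side becomes
$$2E\int_{\mathbb T}\theta_Y\,D_\epsilon u\,d\lambda\le4\pi k(1+\gamma)^2\sqrt n .$$
The estimate now follows from (2.1) and Fatou's lemma.

In general, let $\varphi_j$ be a mollification of $\varphi$ at radius $1/j$, plus $\|\cdot\|^2/(2j)$. Its gradient is $\omega$-uniformly monotone and is bounded by $\gamma+R/j$ on $\overline B(0,R)$. Moreover, $\varphi_j\to\varphi$ uniformly on that ball. By compactness and uniqueness, the minimizers converge to $x(\mu,\lambda)$ for every $(\mu,\lambda)$. A second application of Fatou's lemma finishes the proof. ∎

*Example 2.* For $\varphi(x)=\|x\|^p/p$ with $p\ge2$, one can take $\omega(t)=\alpha_pt^{p-1}$ with $\alpha_p>0$. Under $(a_1)$, Theorem 5.1 shows that the path of minimizers belongs to the Sobolev–Slobodeckij space $W^{1/p,p}(0,1)$ for almost every load.

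Our arguments use either a potential or a Lipschitz bound on the non-potential part of $F$. We do not know whether (4.1) holds for every locally bounded, maximal, strongly monotone operator on $\mathbb R^n$.
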